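# An Exactly Solvable Spectral Three-Term Conjugate Gradient Method with a Random Parameter: Rates and Lower Bounds on Quadratics under Exact Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we study the spectral three-term conjugate gradient (CG) direction of Cao, Liu, Mei, Li and Yang on strictly convex quadratics in $n\ge3$ variables, with exact line search. If the spectral parameter is $\theta_k=1/(2(1-p_k))$ with independent $p_k\sim\mathrm{Beta}(b,n-2+b)$, the normalized iteration has an explicit stationary law. For every Hessian with distinct eigenvalues and almost every starting point, we obtain the almost sure convergence rate as an explicit integral. For fixed $n$ and $b$, with $b>1$ if $n\le4$, the worst-case asymptotic number of iterations per digit at condition number $\kappa\ge2$ has order $\sqrt\kappa$ for $n=3$, $\kappa/\log\kappa$ for $n=4$, and $\kappa$ for $n\ge5$. For each compact interval in $(1/2,1)$ and all large $\kappa$, we also construct one three-variable problem on which every sequence of spectral parameters from that interval needs order $\kappa$ iterations per digit. This bound covers the original algorithm of Cao et al. with exact steps.

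**Keywords:** Random parameter; Spectral three-term conjugate gradient; Exact convergence rate; Invariant measure; Lower bound

## 1 Introduction

The basic model for the speed of a conjugate gradient (CG) method is

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12(x-x^*)^{\mathrm T}H(x-x^*),\tag{1}$$

where $H$ is symmetric with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$, and $\kappa=\lambda_n/\lambda_1$. Throughout the paper $n\ge3$ and the line search is exact:

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k=\arg\min_\alpha f(x_k+\alpha d_k).\tag{2}$$

We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Cao et al. [1] inserted a spectral parameter $\theta_k$ into the symmetrized Dai–Liao matrix of Babaie-Kafaki and Ghanbari [2]. Their direction is

$$d_0=-g_0,\qquad d_{k+1}=-\Big(\theta_kI-\frac12\frac{s_ky_k^{\mathrm T}+y_ks_k^{\mathrm T}}{s_k^{\mathrm T}y_k}+t_k\frac{s_ks_k^{\mathrm T}}{s_k^{\mathrm T}y_k}\Big)g_{k+1}.\tag{3}$$

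In their RSTTCG algorithm, $t_k$ depends on a random number $p_k\in[\underline m,\overline m]$, where $0<\underline m<\overline m<\frac12$, and

$$\theta_k=\max\Big\{\theta_*,\frac{\|s_k\|^2}{s_k^{\mathrm T}y_k}\Big\}\quad\text{or}\quad\theta_k=\max\Big\{\theta_*,\frac{s_k^{\mathrm T}y_k}{\|y_k\|^2}\Big\},\qquad\theta_*=\frac{1-\underline m}{2(1-\overline m)}.\tag{4}$$

Their convergence theorems state no rate. We ask what rate a random parameter in Eq. (3) can deliver.

Akaike [3] and Forsythe [4] analyzed steepest descent and restarted CG through the normalized iterates, and we adopt their point of view. Pronzato et al. [5] developed it for a family of gradient methods. Crowder and Wolfe [6] and Powell [7] showed that CG with a nonstandard first direction can converge only linearly. Das Gupta et al. [8] gave worst-case bounds and bad examples for two classical nonlinear CG methods. Recently, Colbrook et al. [9] proved Forsythe's conjecture for restart length two, and Gu [10] used a volume formula for a normalized iteration to analyze cyclic steepest descent.

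Random parameters have also been studied for gradient methods. Raydan and Svaiter [11] observed that randomly relaxed exact steps speed up steepest descent. Kalousek [12] analyzed independent random step lengths. In the latter setting the eigencomponents decouple, whereas the line search and the conjugate parameter in Eqs. (2)–(3) couple them nonlinearly. We know of no earlier formula, valid for general spectra, for the almost sure rate of a CG method with a random parameter.

Our results are the following.

◇ For a family of Beta laws depending on $n$, we find the stationary law of the normalized iteration. For distinct eigenvalues and almost every $x_0$, we compute the almost sure limit $R=\lim_{k\to\infty} k^{-1}\log(f_0/f_k)$ exactly (Theorem 3.1).

◇ For $\kappa\ge2$, and with a restriction on the Beta parameter when $n\le4$, we show that

$$R\asymp\frac{\sqrt{\lambda_2\lambda_3}}{\lambda_n}\cdot\frac{1+\log(\lambda_4/\lambda_3)}{1+\log(\lambda_2/\lambda_1)},\tag{5}$$

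where $\lambda_4:=\lambda_3$ if $n=3$, and $\asymp$ hides factors depending only on $n$ and the law (Theorem 3.2). So the smallest eigenvalue enters only through a logarithm.

◇ For $n\ge5$ the worst case has the order of steepest descent, even when the Beta law is an arbitrarily small perturbation of classical CG (Corollary 4.1 and Theorem 4.1).

◇ If $\theta_k$ is confined to a compact subinterval of $(1/2,1)$, no rule, random or adaptive, improves on the order of steepest descent, already for $n=3$ (Theorem 4.2).

Section 2 introduces the algorithm and its stationary law. Section 3 derives the rate, Section 4 gives the lower bounds, and Section 5 concludes. No theorem of [1] is used.

## 2 Motivation and Algorithm

Exact line search gives $s_k^{\mathrm T}g_{k+1}=0$. Since $y_k=Hs_k$, Eq. (3) becomes

$$d_{k+1}=\theta_k\Big(-g_{k+1}+\omega_{k+1}\frac{g_{k+1}^{\mathrm T}Hd_k}{d_k^{\mathrm T}Hd_k}d_k\Big),\qquad\omega_{k+1}=\frac1{2\theta_k}.\tag{6}$$

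Thus the Hestenes–Stiefel parameter is multiplied by $\omega_{k+1}$, and $\theta_k\equiv\frac12$ is classical CG. The parameter $t_k$, which carries the randomness in [1], has disappeared. We therefore put the random number into the spectral parameter, taking $\theta_k=1/(2(1-p_k))$ in analogy with $\theta_*$. This gives the Beta spectral three-term CG algorithm (BSTTCG).

**BSTTCG Algorithm**

Step 0. Choose $x_0\in\mathbb R^n$ and $b>0$. Put $d_0=-g_0$ and $k=0$.

Step 1. If $g_k=0$, stop.

Step 2. Compute $x_{k+1}$ by Eq. (2).

Step 3. Draw $p_k\sim\mathrm{Beta}(b,n-2+b)$ independently of the past, and put $\theta_k=1/(2(1-p_k))$.

Step 4. Compute $d_{k+1}$ by Eq. (3) with any $t_k$. Increase $k$ by one and return to Step 1.

The multipliers $\omega_{k+1}=1-p_k$ are independent, with law

$$\nu(d\omega)\propto\omega^{n+b-3}(1-\omega)^{b-1}\,d\omega,\qquad0<\omega<1.$$

We now normalize the iteration. Let $z_k$ and $e_k$ be the unit vectors along $H^{1/2}(x_k-x^*)$ and $H^{1/2}d_{k-1}$. They are orthogonal by Eq. (2). For an orthonormal pair $(z,e)$ put

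$$u=z^{\mathrm T}Hz,\qquad m=\frac{Hz}u-z\in z^\perp,\qquad\eta=m^{\mathrm T}e.$$

Consider a step from $(z,e)=(z_k,e_k)$ with multiplier $\omega=\omega_k\in[0,1)$, and suppose that $m\ne0$. By Eq. (6), $H^{1/2}d_k$ is a positive multiple of $-(z+w)$, where

$$w=m-\omega\eta e=(I-\omega ee^{\mathrm T})m,\qquad r=\|w\|>0.\tag{7}$$

The line search projects $z$ onto $(z+w)^\perp$. Hence the next pair $(z',e')=:T_\omega(z,e)$ and the decrease of $f$ are

$$z'=\frac{rz-w/r}{\sqrt{1+r^2}},\qquad e'=-\frac{z+w}{\sqrt{1+r^2}},\qquad\frac{f_k}{f_{k+1}}=1+\frac1{r^2}.\tag{8}$$

The initial steepest descent step is $T_0$, which does not depend on $e$.

Let $\mathcal S$ be the set of orthonormal pairs with $\eta>0$, with the rotation-invariant volume $dz\,de$. On pairs $(z,v)$ with $\|z\|=1$ and $v\perp z$, let $dz\,dv$ be surface measure times Lebesgue measure on $z^\perp$. Define

$$W(z,v)=u\,v^{\mathrm T}(m-v)=z^{\mathrm T}Hv-u\|v\|^2,\qquad\mathcal B=\{(z,v):W(z,v)>0\}.$$

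Define also, for $r>0$ and orthonormal $(z,e)$,

$$J_1(z,v)=(z,m-v),\qquad J_2(z,re)=\Big(\frac{rz-e}{\sqrt{1+r^2}},\,-r\frac{z+re}{\sqrt{1+r^2}}\Big),\qquad\Pi(z,e,\omega)=(z,\omega\eta e).$$

**Lemma 2.1** The maps $J_1$ and $J_2$ are involutions that preserve $W$ and $dz\,dv$. The map $\Pi$ is a diffeomorphism from $\mathcal S\times(0,1)$ onto $\mathcal B$, and in these coordinates

$$W=\omega(1-\omega)u\eta^2,\qquad dz\,dv=\omega^{n-2}\eta^{n-1}\,dz\,de\,d\omega.\tag{9}$$

**Proof** The assertions about $J_1$ are immediate.

In polar coordinates $v=re$ we have $dz\,dv=r^{n-2}dr\,dz\,de$. The map $J_2$ fixes $r$ and multiplies the $n\times2$ matrix $(z,e)$ on the right by

$$\frac1{\sqrt{1+r^2}}\begin{pmatrix}r&-1\\-1&-r\end{pmatrix}.$$

This matrix is symmetric and orthogonal, so $J_2$ is an involution. Right multiplication by an orthogonal matrix commutes with the transitive action of $O(n)$ on orthonormal pairs, so it preserves $dz\,de$. If $z'$ is the first component of $J_2(z,re)$, then

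$$W(z,re)=r\,z^{\mathrm T}H(e-rz)=-r\sqrt{1+r^2}\;z^{\mathrm T}Hz'.$$

This is symmetric in $z$ and $z'$, so $W\circ J_2=W$.

Finally, $W(z,re)=ur(\eta-r)$ is positive exactly when $0<r<\eta$. Substituting $r=\omega\eta$ proves the assertions about $\Pi$. □

Let $\mu$ be the probability measure on $\mathcal S$ given by

$$\mu(dz\,de)\propto u^{b-1}\eta^{n+2b-3}\,dz\,de.\tag{10}$$

Its density is positive and bounded.

**Lemma 2.2** The map $(\sigma,\omega)\mapsto T_\omega\sigma$ is smooth from $\mathcal S\times[0,1)$ to $\mathcal S$. If $(\sigma,\omega)$ has law $\mu\otimes\nu$, then $T_\omega\sigma$ has law $\mu$, and the number $r$ in Eq. (7) has the same law as $\omega\eta$.

**Proof** Eqs. (7)–(8) say that

$$J_1\Pi(z,e,\omega)=(z,w),\qquad J_2(z,w)=(z',re').$$

Conservation of $W$ gives $u'r(\eta'-r)=\omega(1-\omega)u\eta^2\ge0$. So $\eta'\ge r>0$ and $T_\omega\sigma\in\mathcal S$. Smoothness follows from Eq. (8).

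By Eq. (9), $\Pi$ carries $\mu\otimes\nu$ to the probability measure proportional to $W^{b-1}dz\,dv$ on $\mathcal B$. Both involutions preserve this measure. Hence $(z,w)$ has the same law as $(z,\omega\eta e)$, and

$$\Pi^{-1}J_2J_1\Pi(\sigma,\omega)=(T_\omega\sigma,\;r/\eta')$$

has law $\mu\otimes\nu$. □

In particular, the algorithm never stops if $x_0-x^*$ is neither zero nor an eigenvector.

**Remark 2.1** The number $r/\eta'$ equals $\|g_{k+1}\|^2/g_{k+1}^{\mathrm T}y_k$, the ratio of the Fletcher–Reeves parameter to the Hestenes–Stiefel parameter. In the stationary regime it has law $\nu$ and is independent of the new state. Preservation of a product law in this way is known as Burke's property in queueing theory and integrable probability; see Croydon and Sasada [13]. That idea is borrowed. The contribution here is that a CG step has the property.

## 3 Convergence Analysis

Lemma 2.2 does not yet determine the rate. The first state $(z_1,e_1)$ always lies in a $\mu$-null set, because $d_0=-g_0$, and we have not shown that $\mu$ is ergodic. We settle both points under the following assumptions.

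**Assumption (i).** The objective is Eq. (1) with $n\ge3$, and the line search is exact.

**Assumption (ii).** The eigenvalues of $H$ are distinct.

We work in an orthonormal eigenbasis and write $z^{(i)}$ for coordinates. In Lemma 3.1 and the proof of Lemma 3.2 we use unnormalized vectors. Given nonzero $z_0\perp e_0$ and real numbers $\beta_k$, the iteration reads

$$e_{k+1}=-Hz_k+\beta_ke_k,\qquad z_{k+1}=z_k+\alpha_ke_{k+1},\qquad\alpha_k=\frac{z_k^{\mathrm T}Hz_k}{\|e_{k+1}\|^2}.\tag{11}$$

It preserves the relation $z_k\perp e_k$, and $e_{k+1}\neq0$ whenever $z_k\ne0$. The multiplier $\omega$ corresponds to $\beta_k=\omega\,z_k^{\mathrm T}He_k/\|e_k\|^2$.

Classical CG has $\beta_0=0$ and all multipliers equal to $1$. We use the following standard facts [14, Chapter 5]. Suppose that all coordinates of $z_0$ are nonzero, and put $\mathcal K_k=\operatorname{span}\{Hz_0,\dots,H^kz_0\}$. Then:

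- $z_k$ minimizes the norm on $z_0+\mathcal K_k$, and it first vanishes at $k=n$.
- $e_1,\dots,e_k$ form an orthogonal basis of $\mathcal K_k$.
- $\beta_k=z_k^{\mathrm T}Hz_k/z_{k-1}^{\mathrm T}Hz_{k-1}>0$ for $1\le k<n$.

**Lemma 3.1** Under Assumptions (i)–(ii), there is a $z_0$ with nonzero coordinates such that, at the classical CG values of $\beta_0,\dots,\beta_{n-1}$, the vectors $\partial z_n/\partial\beta_j$, $1\le j\le n-1$, are linearly independent.

**Proof** Let a dot denote $\partial/\partial\beta_j$, and put $\mathcal K_{-1}=\mathcal K_0=\{0\}$. We first show by induction that $\dot z_k,\dot e_k\in\mathcal K_{k-1}$ and $\dot\alpha_k=0$. The inclusions hold for $k=0$. If they hold for $k$, then

$$\dot e_{k+1}=-H\dot z_k+\beta_k\dot e_k+\dot\beta_ke_k\in\mathcal K_k.$$

Since $z_k$ and $e_{k+1}$ are orthogonal to $\mathcal K_k$, we get $z_k^{\mathrm T}H\dot z_k=e_{k+1}^{\mathrm T}\dot e_{k+1}=0$. So $\dot\alpha_k=0$ and $\dot z_{k+1}\in\mathcal K_k$.

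Write $z_k=P_k(H)z_0$, where the coefficients of $P_k$ are polynomials in the $\alpha_i$ and $\beta_i$. By the above,

$$\partial z_n/\partial\beta_j=Q_j(H)z_0,$$

where $Q_j=\partial P_n/\partial\beta_j$ is computed with all $\alpha_i$ fixed. It suffices to make the matrix $(Q_j(\lambda_i))$ have rank $n-1$.

Take $z_0=(1,\delta,\dots,\delta^{n-1})$ and let $\delta\downarrow0$. Comparison with the polynomial $\prod_{i\le k}(1-\lambda/\lambda_i)$ gives $\|z_k\|=O(\delta^k)$. Hence $P_k(\lambda_i)=O(\delta)$ for $i\le k$. Since $P_k(0)=1$, interpolation yields

$$P_k(\lambda)\to\prod_{i\le k}(1-\lambda/\lambda_i),\qquad k\le n.$$

The leading coefficients show that $\alpha_k\to1/\lambda_{k+1}$. For $k<n$, coordinate $k+1$ shows that $\|z_k\|$ has exact order $\delta^k$, so $\beta_k\to0$. At these limiting values, Eq. (11) gives

$$Q_j(\lambda)=-\frac{\lambda}{\lambda_{j+1}}\prod_{i\notin\{j,j+1\}}(1-\lambda/\lambda_i).$$

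Thus $Q_j(\lambda_i)\neq0$ exactly for $i\in\{j,j+1\}$. The limiting matrix has rank $n-1$, and so does the matrix for small $\delta$. □

Let $\mathcal U$ be the set of unit vectors that are not eigenvectors. It is a sphere with $2n$ points removed, so it is connected. The state after $n$ steps is

$$\Phi(z_0,\omega_1,\dots,\omega_{n-1})=T_{\omega_{n-1}}\cdots T_{\omega_1}T_0(z_0,\cdot).$$

**Lemma 3.2** Under Assumptions (i)–(ii), the map $\Phi:\mathcal U\times(0,1)^{n-1}\to\mathcal S$ is a submersion on an open set of full measure.

**Proof** Let $\mathcal F$ be the manifold of pairs of orthogonal lines. The natural map $\mathcal S\to\mathcal F$ is a local diffeomorphism. By Eq. (11), $\Phi$ induces a rational map $\widetilde\Phi$ from $\mathbb R^n\times\mathbb R^{n-1}$ to $\mathcal F$. It is homogeneous of degree zero in $z_0$, and its multipliers are arbitrary real numbers.

It suffices to show that the image of $\widetilde\Phi$ contains an open set. Sard's theorem then gives a point of full rank. A minor of the Jacobian is therefore a nonzero rational function, and it vanishes only on a null set.

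Take the CG run of Lemma 3.1, with any nonzero $e_0\perp z_0$, and let $\bar e_n$ be its last direction. In nearby runs $z_n\perp e_n$, so $z_n=0$ if and only if the projection of $z_n$ onto $\bar e_n^\perp$ vanishes. Differentiating $z_n^{\mathrm T}e_n=0$ at the CG run shows that the vectors $\partial z_n/\partial\beta_j$ lie in $\bar e_n^\perp$. By Lemma 3.1 they form a basis of it.

Apply the implicit function theorem and fix a small $\beta_0\ne0$. For all $(z_0,e_0)$ in an open set of orthogonal pairs, we obtain $\beta_1,\dots,\beta_{n-1}$ with $z_n=0$. By continuity we may assume that $\beta_k\ne0$ and $z_k^{\mathrm T}He_k\ne0$ for $1\le k<n$.

We now reverse such a run. Put $\tilde z_k=H^{-1/2}e_k$ and $\tilde e_k=H^{1/2}z_k$. Eq. (11) gives

$$\frac{\tilde e_k}{\alpha_k}=-H\tilde z_{k+1}+\frac{\tilde e_{k+1}}{\alpha_k},\qquad\beta_k\tilde z_k=\tilde z_{k+1}+\tilde e_k,\qquad\tilde z_k\perp\tilde e_k.$$

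So, as pairs of lines, the $(\tilde z_k,\tilde e_k)$ follow the same iteration with $k$ decreasing. The first reversed step is a steepest descent step from $\tilde z_n$, because $\tilde e_n=0$. Each of the other $n-1$ steps has a finite real multiplier, because $\tilde z_k^{\mathrm T}H\tilde e_k=z_k^{\mathrm T}He_k\ne0$ for $1\le k<n$.

Hence the pair of lines spanned by $H^{-1/2}e_0$ and $H^{1/2}z_0$ lies in the image of $\widetilde\Phi$. These pairs fill an open subset of $\mathcal F$. □

By Lemma 2.2, the map

$$\Theta(\sigma,\omega_1,\omega_2,\dots)=(T_{\omega_1}\sigma,\omega_2,\dots)$$

preserves $\mu\otimes\nu^{\mathbb N}$. We use the standard criterion [15, Chapter I, Theorem 2.1]: $\Theta$ is ergodic if every measurable indicator function $\varphi$ on $\mathcal S$ satisfying

$$\varphi(T_\omega\sigma)=\varphi(\sigma)\quad\text{for $\mu\otimes\nu$-almost every }(\sigma,\omega)\tag{12}$$

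is constant almost everywhere.

**Lemma 3.3** Under Assumptions (i)–(ii), $\Theta$ is ergodic.

**Proof** Let $\varphi$ satisfy Eq. (12). We first show that $\varphi$ does not depend on $e$. Put $\boldsymbol\omega=(\omega_1,\dots,\omega_{n-1})$ and

$$\Phi_\delta(\sigma,\boldsymbol\omega)=T_{\omega_{n-1}}\cdots T_{\omega_1}T_\delta\sigma.$$

By stationarity and Fubini's theorem, there are $\delta_j\downarrow0$ such that $\varphi(\Phi_{\delta_j}(\sigma,\boldsymbol\omega))=\varphi(\sigma)$ almost everywhere.

By Lemma 3.2, $\Phi_0(z,e,\boldsymbol\omega)=\Phi(z,\boldsymbol\omega)$ is a submersion on an open set of full measure. Around any point of that set, take a small closed ball $K$ on which additional coordinates complete $\Phi_0$ to a diffeomorphism. We have $\Phi_\delta\to\Phi_0$ in $C^1(K)$, so the same coordinates complete $\Phi_\delta$ for small $\delta$. The images under $\Phi_\delta$ of the volume on $K$ therefore have densities bounded by one constant $C$. For every continuous compactly supported $\psi$ on $\mathcal S$,

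$$\limsup_{\delta\to0}\int_K|\varphi\circ\Phi_\delta-\varphi\circ\Phi_0|\le2C\|\varphi-\psi\|_{L^1}.$$

The right side can be made arbitrarily small. Thus $\varphi(z,e)=\varphi(\Phi(z,\boldsymbol\omega))$ almost everywhere, and so $\varphi(z,e)=\varphi_0(z)$ almost everywhere for some $\varphi_0$.

Eq. (12) now says that $\varphi_0(z)=\varphi_0(z')$ for almost every $(z,w)\in\mathcal B$, where $z'$ is given by Eq. (8). The map $(z,w)\mapsto(z,z')$ is a diffeomorphism from $\{w\ne0\}$ onto the pairs of unit vectors with $0<z^{\mathrm T}z'<1$. So the equality holds almost everywhere on an open set of pairs $(z,z')$.

Every $z\in\mathcal U$ occurs in such a pair, since $(z,m/2)\in\mathcal B$. Fubini's theorem on a product neighborhood of that pair shows that $\varphi_0$ is almost everywhere constant near $z$. Since $\mathcal U$ is connected, $\varphi_0$ is almost everywhere constant. □

To state the rate, take three independent random variables:

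$$g\ \text{uniform on the unit sphere},\qquad\omega\sim\nu,\qquad\zeta\sim\mathrm{Beta}\big(b+\tfrac{n-2}2,\tfrac{n-2}2\big).$$

Put

$$u=\frac1{g^{\mathrm T}H^{-1}g},\qquad\Delta=g^{\mathrm T}Hg-u,\qquad\xi=\omega^2\zeta,\qquad a=b+\frac{n-3}2.$$

This $u$ agrees with the earlier one when $z$ is the unit vector along $H^{-1/2}g$.

**Theorem 3.1** Suppose that Assumptions (i)–(ii) hold and $b>0$. For Lebesgue-almost every $x_0$, the BSTTCG algorithm satisfies, almost surely,

$$\lim_{k\to\infty}\frac1k\log\frac{f_0}{f_k}=R_b(H):=\frac{\mathbb E\Big[\Delta^au^{1/2}\log\Big(1+\dfrac u{\xi\Delta}\Big)\Big]}{\mathbb E\big[\Delta^au^{1/2}\big]}\in(0,\infty).\tag{13}$$

**Proof** By Eq. (8) and Lemma 2.2, the stationary mean of $\log(f_k/f_{k+1})$ is

$$R=\int\log\big(1+(\omega\eta)^{-2}\big)\,d\mu\,d\nu.\tag{14}$$

It is finite, because $\log\omega$ is $\nu$-integrable and $\eta^{n+2b-3}\log\eta$ is bounded.

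By Lemma 3.3 and Birkhoff's ergodic theorem, there is a null set $\mathcal N\subset\mathcal S$ such that the averages of $\log(f_k/f_{k+1})$ converge to $R$ almost surely from every state outside $\mathcal N$. By Lemma 3.2, $\Phi^{-1}(\mathcal N)$ is null. So for almost every $x_0$, the state after $n$ steps is almost surely outside $\mathcal N$. The later multipliers are independent of that state, which proves the convergence.

It remains to evaluate Eq. (14). Put $\zeta=\eta^2/\|m\|^2$, the squared cosine between $e$ and $m$. For $e$ uniform on the unit sphere of $z^\perp$, it has law $\mathrm{Beta}(\frac12,\frac{n-2}2)$. The density in Eq. (10) is proportional to $u^{b-1}\|m\|^{2a}\zeta^a$. Under $\mu$, therefore, $\zeta$ is independent of $z$ and has the stated law, while $z$ has density proportional to $u^{b-1}\|m\|^{2a}$.

Substitute $g=H^{1/2}z/\sqrt u$. Then

$$\|m\|^2=\Delta/u,\qquad dz=(\det H)^{-1/2}u^{n/2}\,dg.\tag{15}$$

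So $g$ has density proportional to $\Delta^au^{b-1-a+n/2}=\Delta^au^{1/2}$, and $(\omega\eta)^2=\xi\Delta/u$. This gives Eq. (13). □

Consequently, the number of iterations needed to reach $f_k\le\varepsilon f_0$ is asymptotic to $R_b(H)^{-1}\log(1/\varepsilon)$ as $\varepsilon\to0$. We next determine the size of $R_b(H)$.

**Theorem 3.2** Suppose that Assumptions (i)–(ii) hold, that $\kappa\ge2$, and that $n\ge5$ or $b>1$. Then $R=R_b(H)$ satisfies Eq. (5), with constants depending only on $n$ and $b$. For $n\ge5$ and $0<b\le1$, the constants depend only on $n$.

**Proof** Both sides are invariant under scaling of $H$, so let $\lambda_n=1$. Then $u,\Delta,\xi\in[0,1]$. The hypotheses give $a\ge1$ and $n+b>4$. The moments of the Beta law give

$$\mathbb E\,\xi^{-1}=\mathbb E\,\omega^{-2}\;\mathbb E\,\zeta^{-1}=\frac{2(n+2b-3)}{n+b-4},\tag{16}$$

which is at most $4$ when $n\ge5$. Since $u/2\le\log(1+u/(\xi\Delta))\le u/(\xi\Delta)$,

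$$\frac{\mathbb E[\Delta^au^{3/2}]}{2\,\mathbb E[u^{1/2}]}\le R_b(H)\le\mathbb E\,\xi^{-1}\,\frac{\mathbb E[u^{3/2}]}{\mathbb E[\Delta^au^{1/2}]}.\tag{17}$$

We first show that the factors $\Delta^a$ affect only the constants. Let $X$ be a standard Gaussian vector and $g=X/\|X\|$. Then $(X^{\mathrm T}H^{-1}X)^{-s}=\|X\|^{-2s}u^s$, and $\|X\|$ is independent of $g$. Also $y^{-s}$ is a constant multiple of $\int_0^\infty t^{s-1}e^{-ty/2}dt$. For $0<s<n/2$ and measurable $\psi\ge0$, it follows that

$$\mathbb E[\psi(g)u^s]=c_{n,s}\int_0^\infty t^{s}\prod_{i=1}^n\Big(1+\frac t{\lambda_i}\Big)^{-1/2}\,\mathbb E\,\psi(g_t)\,\frac{dt}t,\tag{18}$$

where $g_t$ is the unit vector along $\big(X^{(i)}\sqrt{\lambda_i/(\lambda_i+t)}\big)_i$. The corresponding $z$ is the unit vector along $\big(X^{(i)}/\sqrt{\lambda_i+t}\big)_i$.

Consider the event that $1\le|X^{(i)}|\le2$ for all $i$. Its probability $c_n>0$ depends only on $n$. On this event $(g_t^{(n)})^2\ge1/(4n)$ and $(z^{(1)})^2\ge1/(4n)$. Using $(z^{(n)})^2=u\,(g_t^{(n)})^2$ and $\lambda_1\le\frac12$, we obtain

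$$\Delta=\frac1u\sum_{i<j}(z^{(i)})^2(z^{(j)})^2(\lambda_i-\lambda_j)^2\ge\frac14(z^{(1)})^2(g_t^{(n)})^2\ge\frac1{64n^2}.$$

Hence

$$\mathbb E[\Delta^au^s]\ge c_n(64n^2)^{-a}\,\mathbb E[u^s].\tag{19}$$

This also holds for $s=n/2$. In that case Eq. (15) shows that the weight $u^s$ makes $z$ uniform, and the same event works with $z=X/\|X\|$. By Eqs. (17) and (19),

$$R_b(H)\asymp\mathbb E[u^{3/2}]\,/\,\mathbb E[u^{1/2}].$$

Now take $\psi=1$ in Eq. (18). The integrand with respect to $dt/t$ is comparable to $t^s\prod_i\min\{1,\sqrt{\lambda_i/t}\}$. For $s=j/2$ with $1\le j<n$, this function equals $\sqrt{\lambda_1\cdots\lambda_j}$ on $[\lambda_j,\lambda_{j+1}]$. Its logarithmic slope lies in $[\frac12,\frac j2]$ to the left of that interval, and is at most $-\frac12$ to the right. Therefore

$$\mathbb E[u^{j/2}]\asymp\sqrt{\lambda_1\cdots\lambda_j}\,\Big(1+\log\frac{\lambda_{j+1}}{\lambda_j}\Big).$$

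For $j=n=3$, Eq. (15) gives $\mathbb E[u^{3/2}]=\sqrt{\lambda_1\lambda_2\lambda_3}$. Dividing the case $j=3$ by the case $j=1$ proves Eq. (5). The constants depend on $b$ only through Eqs. (16) and (19), which proves the last assertion. □

For example, if $\lambda_2$ is comparable to $\lambda_n$, the asymptotic cost per digit has order only $\log\kappa$.

## 4 Lower Bounds

Eq. (7) gives $r\le\|m\|$. The Kantorovich inequality $(g^{\mathrm T}Hg)(g^{\mathrm T}H^{-1}g)\le(\kappa+1)^2/(4\kappa)$ for unit $g$ gives $\|m\|^2\le(\kappa-1)^2/(4\kappa)$. So every sequence $\theta_k>\frac12$ satisfies the steepest descent bound

$$\log\frac{f_k}{f_{k+1}}\ge2\log\frac{\kappa+1}{\kappa-1}\ge\frac4\kappa.\tag{20}$$

This section shows how far Eq. (20) can be improved for two classes of parameters.

### 4.1 Beta-Distributed Parameters

**Corollary 4.1** Fix $n\ge3$ and $b>0$, with $b>1$ if $n\le4$. The supremum of $1/R_b(H)$ over all $H$ with distinct eigenvalues and condition number $\kappa\ge2$ has the order shown in Table 1. This order is attained whenever $\lambda_{n-1}\le2\lambda_1$.

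**Table 1.** Worst-case asymptotic number of iterations per digit of BSTTCG

| Dimension | $n=3$ | $n=4$ | $n\ge5$ |
|---|---|---|---|
| Order | $\sqrt\kappa$ | $\kappa/\log\kappa$ | $\kappa$ |

**Proof** If $\lambda_{n-1}\le2\lambda_1$, Eq. (5) gives the listed orders.

For the opposite bound, use $1+\log y\le2\sqrt y$ with $y=\lambda_2/\lambda_1$. The right side of Eq. (5) is then at least

$$\frac1{2\sqrt\kappa}\sqrt{\frac{\lambda_3}{\lambda_n}}\Big(1+\log\frac{\lambda_4}{\lambda_3}\Big).$$

This equals $1/(2\sqrt\kappa)$ for $n=3$, and it is at least $1/(2\kappa)$ for $n\ge5$. For $n=4$, the function $(1+\log y)/\sqrt y$ attains its minimum over $[1,\kappa]$ at an endpoint. So the expression is at least $(1+\log\kappa)/(4\kappa)$. □

For $n\ge5$ the lower bound is uniform in $b\in(0,1]$, while $\mathbb Ep_k=b/(n-2+2b)\to0$ as $b\to0$. Thus arbitrarily weak noise of this kind turns termination in $n$ steps into an asymptotic rate of steepest descent order. The next result gives an explicit constant.

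**Theorem 4.1** Fix $n\ge5$ and $b>0$, and let Assumptions (i)–(ii) hold. If $\kappa\to\infty$ and $\lambda_{n-1}/\lambda_1\to1$, then

$$\kappa R_b(H)\to\frac{8(n+b-3)(n+2b-3)}{(n-4)(n+2b-4)}.\tag{21}$$

**Proof** Scale so that $\lambda_1=1$, and put $q=(g^{(n)})^2\sim\mathrm{Beta}(\frac12,\frac{n-1}2)$. Pointwise, $\Delta/\kappa\to q$ and $u\to1/(1-q)$. Moreover $\Delta/\kappa\le1$ and $u\le\lambda_{n-1}/(1-q)$. Since $a\ge1$,

$$(\Delta/\kappa)^au^{1/2}\,\kappa\log\Big(1+\frac u{\xi\Delta}\Big)\le\frac{u^{3/2}}\xi.$$

Both $1/\xi$ and $(1-q)^{-3/2}$ are integrable for $n\ge5$, and they are independent. Dominated convergence in Eq. (13) gives

$$\kappa R_b(H)\to\mathbb E\,\xi^{-1}\,\frac{\mathbb E[q^{a-1}(1-q)^{-3/2}]}{\mathbb E[q^a(1-q)^{-1/2}]}=\mathbb E\,\xi^{-1}\,\frac{4(n+b-3)(n+b-4)}{(n+2b-4)(n-4)}.$$

Now apply Eq. (16). □

For fixed $b$, the limit in Eq. (21) tends to $8$ as $n\to\infty$. This is only twice the constant in Eq. (20).

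### 4.2 Arbitrary Parameters in a Compact Subinterval of $(1/2,1)$

The condition $\overline m<\frac12$ in [1] forces $\theta_*\in(\frac12,1)$. Drawing $p_k$ from $[\underline m,\overline m]$ in Step 3 would likewise confine $\theta_k$ to a compact subinterval of $(\frac12,1)$. We show that a single problem is slow for all sequences in such an interval.

**Theorem 4.2** Let $\frac12<\underline\theta\le\overline\theta<1$. There are constants $C_0>\lambda>1$, depending only on $\underline\theta$ and $\overline\theta$, with the following property. For every $\kappa\ge C_0$ and $H=\operatorname{diag}(1,\lambda,\kappa)$, there is a nonempty open set of starting points from which Eqs. (2)–(3) give

$$f_k\ge\tfrac12\,e^{-C_0k/\kappa}f_0\qquad\text{for all }k\ge0,\tag{22}$$

for every sequence $\theta_k\in[\underline\theta,\overline\theta]$ and every sequence $t_k$.

**Proof** The numbers $p=1-\omega$ lie in an interval $[\underline p,\overline p]\subset(0,\frac12)$. The positive constants $c$, $C$ and those in $O(\cdot)$ depend only on this interval. Take a small $\delta>0$, to be fixed at the end, and let $\lambda=\delta^{-2}$ and $\kappa\ge\delta^{-10}$.

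*The region.* Put

$$\Psi_p(\tau)=\frac{(1-p)\tau}{p+\tau^2},\qquad\tau_+=\underline p^{-1/2}>1.$$

Then $\Psi_p\le\tau_+/2$. Since $\overline p<\frac12$, we have $\Psi_p(\tau)\ge(1+c)\tau$ on some interval $(0,\tau_0]$, uniformly in $p$. On $[\tau_0,\tau_+]$ the functions $\Psi_p$ have a common positive lower bound. So there is $\tau_-\in(0,\frac12)$ with

$$\Psi_p([\tau_-,\tau_+])\subset[(1+c)\tau_-,\,\tau_+/2]\qquad\text{for all }p\in[\underline p,\overline p].\tag{23}$$

For a normalized state $(z,e)$ put

$$h=|z^{(3)}|,\qquad\tau=\frac{\sqrt{1-(e^{(3)})^2}}{|e^{(3)}|},\qquad Y=\frac h\tau.$$

Let $\mathcal D$ be the set of states with $\tau_-\le\tau\le\tau_+$ and $\delta\kappa^{-1/2}\le Y\le2\delta$.

*The first step.* Take $H^{1/2}(x_0-x^*)=(1,\delta,1/(\delta\kappa))$. Its image under $H$ is $(1,1/\delta,1/\delta)$, so $\alpha_0=\delta^2(1+O(\delta^2))$. Hence

$$H^{1/2}(x_1-x^*)=\big(1+O(\delta^2),\,O(\delta^3),\,-\delta+O(\delta^3)\big),\qquad\tau_1=\sqrt{1+\delta^2}.$$

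So $(z_1,e_1)$ lies in the interior of $\mathcal D$, and $\log(f_0/f_1)=O(\delta^2)$. Both facts persist in a neighborhood of $x_0$.

*A step from $\mathcal D$.* By reflection, assume that $z^{(3)}=h>0$. Put

$$u_0=(z^{(1)})^2+\lambda(z^{(2)})^2\in[\tfrac12,\lambda],\qquad\ell=\frac u{\kappa h}=h+\frac{u_0}{\kappa h}.$$

We have $\lambda/(\kappa h)=O(\delta^{-3}\kappa^{-1/2})=O(\delta^2)$, so $\ell=O(\delta)$. With $\mathbf k=(0,0,1)$, it follows that $\ell m=\mathbf k+O(\delta)$. By Eq. (7),

$$\ell w=v+O(\delta),\qquad v=\mathbf k-\omega e^{(3)}e.$$

A direct calculation gives

$$v^{(3)}=\frac{p+\tau^2}{1+\tau^2},\qquad\|(v^{(1)},v^{(2)})\|=\frac{(1-p)\tau}{1+\tau^2},\qquad\|v\|^2=\frac{p^2+\tau^2}{1+\tau^2}.$$

These three numbers are bounded away from zero. In particular $1/r=O(\ell)$. Since $e'$ is parallel to $\ell(z+w)=v+O(\delta)$,

$$\tau'=\Psi_p(\tau)(1+O(\delta)).\tag{24}$$

By Eq. (23), $\tau'\in[\tau_-,\tau_+]$ for small $\delta$.

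Next, Eq. (8) gives $z'=(z-w/r^2)/\sqrt{1+r^{-2}}$. The third coordinate of $w/r^2$ is $\ell(1+\gamma+O(\delta))$, where

$$\gamma=\frac{v^{(3)}}{\|v\|^2}-1=\frac{p(1-p)}{p^2+\tau^2}\in[c,C].$$

Since $(1+\gamma)\ell-h\ge\gamma\ell$, the error terms can be written in relative form:

$$h'=\Big(\gamma h+(1+\gamma)\frac{u_0}{\kappa h}\Big)(1+O(\delta))\ge c\ell.\tag{25}$$

We divide Eq. (25) by Eq. (24). The first term contributes

$$\frac{\gamma h}{\Psi_p(\tau)}=\frac{p^2+p\tau^2}{p^2+\tau^2}\,Y,$$

and the coefficient of $Y$ lies in a compact subinterval of $(0,1)$. For small $\delta$ we obtain

$$c\Big(Y+\frac1{\kappa Y}\Big)\le Y'\le(1-c)Y+\frac{C\lambda}{\kappa Y}\le(1-c)Y+C\delta^{-3}\kappa^{-1/2}.\tag{26}$$

The left side is at least $2c\kappa^{-1/2}\ge\delta\kappa^{-1/2}$. The right side is at most $2(1-c)\delta+C\delta^2\le2\delta$. So $\mathcal D$ is invariant under every admissible multiplier.

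*Summation.* Eq. (26) gives

$$Y_k\le2\delta(1-c)^{k-1}+C\delta^{-3}\kappa^{-1/2}.$$

By Eqs. (8) and (25), $\log(f_k/f_{k+1})\le r^{-2}\le CY_{k+1}^2$ for $k\ge1$. Therefore

$$\log(f_0/f_k)\le C\delta^2+C\delta^{-6}k/\kappa.$$

Fix $\delta$ so small that all the estimates above hold and $C\delta^2\le\log2$. Then Eq. (22) holds with $C_0=\max\{\delta^{-10},C\delta^{-6}\}$. □

**Corollary 4.2** Let $0<\underline m<\overline m<\frac12$. There is a constant $C_0$ such that, for every $\kappa\ge C_0$, some three-variable quadratic with condition number $\kappa$ has the following property. From a nonempty open set of starting points, both versions of RSTTCG with exact line search satisfy Eq. (22), for every realization of their random numbers.

**Proof** Apply Theorem 4.2 with $\underline\theta=\overline\theta=\theta_*$, and replace $H$ by $2H$. By Eq. (6), this scaling does not change the iterates for a given sequence $\theta_k$. Both quotients in Eq. (4) are now at most $\frac12$, so $\theta_k=\theta_*$ for all $k$. □

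On a quadratic, the exact step satisfies the strong Wolfe conditions whenever the sufficient decrease constant is at most $\frac12$. The experiments in [1] use the value $0.1$. For such constants, the slow runs above are admissible runs of RSTTCG.

On the problem of Theorem 4.2, BSTTCG with $b>1$ asymptotically needs only $O(\sqrt\kappa)$ iterations per digit from almost every starting point, by Corollary 4.1. In three variables, confining $\theta_k$ to a compact subinterval of $(\frac12,1)$ therefore costs a factor of order $\sqrt\kappa$ in the worst case, compared with the Beta law.

## 5 Conclusion

Under exact line search on a quadratic, a normalized step of the spectral three-term CG method is a composition of two volume-preserving involutions with a common invariant. For a family of Beta-distributed parameters, this yields the exact almost sure rate for every Hessian with distinct eigenvalues and almost every starting point. With $b>1$ when $n\le4$, the worst-case cost per digit is $\sqrt\kappa$ in three variables, $\kappa/\log\kappa$ in four, and $\kappa$ from five onward. Parameters confined to a compact subinterval of $(1/2,1)$ give order $\kappa$ already in three variables, however they are chosen.

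The exact formula is asymptotic in the iteration number, and it requires the two Beta parameters to differ by $n-2$. Exact rates for other laws, such as the uniform law, and for inexact line searches are not obtained here.
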